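# The Memory Cost of Tracking Adversarial Targets under Changing Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much memory is needed to compete with linear policies in linear quadratic tracking with bounded adversarial targets and changing, uniformly stable dynamics. For every fixed stability margin and every $\delta>0$, once the state and action dimensions exceed a constant multiple of $\sqrt{\log T}$, every controller with $S$ bits of memory has worst-case regret at least $T^{1-\delta}/S$ for large horizons $T$. The bound uses no complexity assumption and holds even when the dynamics are known in advance. A controller that stores only recent rounds, but is not time-efficient, attains regret $T/S$ for $S\le T$, up to factors polynomial in the dimensions and $\log T$. In dimension $o(\sqrt{\log T})$, polylogarithmic regret needs only $T^{o(1)}$ bits. For controllers with bounded actions and a slightly noisy state sensor, the lower bound extends to small random perturbations of a fixed system with equally many states and inputs, at the cost of a factor polynomial in the dimension.

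## 1. Introduction

Consider an embedded controller that keeps the antenna of a tumbling satellite pointed at an evasive source. The effect of each actuator changes as the satellite turns, and the source follows no known model. The controller must run for a very long time on a small processor. Can it summarize its experience in a few numbers, or must it keep a record of the past?

We study this question for the system

$$
x_{t+1}=A_tx_t+B_ta_t,\qquad \ell_t(x_t,a_t)=\|x_t-g_t\|^2+\|a_t\|^2,\qquad x_1=0,
$$

with state $x_t\in\mathbb R^n$ and action $a_t\in\mathbb R^d$. An adversary chooses the triple $(A_t,B_t,g_t)$, which is revealed after the action is taken. A linear policy $\pi=(K,c)$ plays $-Kx+c$ in state $x$. Writing $(x_t^\pi,a_t^\pi)$ for its trajectory, the regret against a class $\Pi$ is

$$
R_T=\sum_{t=1}^T\ell_t(x_t,a_t)-\inf_{\pi\in\Pi}\sum_{t=1}^T\ell_t(x_t^\pi,a_t^\pi).
$$

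Abbasi-Yadkori, Bartlett and Kanade (2014) introduced this problem. For fixed matrices, they obtained $O(\log^2T)$ regret with an algorithm that summarizes the past in one quadratic function. Unlike dynamic programming, it never works through the whole target trajectory. For changing matrices, they gave an expensive algorithm with $O(\sqrt T)$ regret, and asked for either an efficient algorithm or a computational lower bound.

We prove an unconditional lower bound on memory, and show that it is essentially tight. Except in very low dimension, the best achievable product of regret and memory is $T^{1+o(1)}$, up to factors polynomial in the dimension. Thus $\sqrt T$ regret needs about $\sqrt T$ bits, and logarithmic regret needs memory almost linear in the length of the trajectory. In particular, no algorithm with $\mathrm{poly}(n,d,\log T)$ bits has regret $\mathrm{poly}(n,d)\,T^{1-c}$ for any constant $c>0$. The bound covers randomized and nonlinear controllers with unlimited computing time. It does not settle the running time of algorithms that store the whole trajectory.

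Earlier evidence of hardness is conditional. Abbasi-Yadkori et al. (2013) reduce parity learning to finite Markov decision processes with adversarial transitions. Minasyan et al. (2021) show that finding the best state feedback for a time-varying system is NP-hard, and note that this does not exclude improper learners. Efficient algorithms exist for disturbance-action policies (Gradu et al., 2020), but that class does not cover state feedback when the dynamics change. For a fixed system, Xu (2026) obtains $O(nd\log T)$ regret by averaging counterfactual trajectories. Our upper bounds adapt that argument to changing matrices and finite memory.

Memory lower bounds are known for prediction with expert advice (Srinivas et al., 2022; Peng and Rubinstein, 2023). They concern learners that cannot store one round's loss vector, whereas a round of our construction reveals at most one new bit. Closer to our setting, and building on Raz (2016), Garg et al. (2021) show that learning a $k$-bit parity from labels of bias $\epsilon$ needs $\Omega(k^2/\epsilon)$ bits or exponentially many samples. Under quadratic loss a bias of $\epsilon$ is worth $\epsilon^2$ per round, so that rate would yield only $T/S^2$. The tight result needs the rate $1/\epsilon^2$, which we prove in Lemma 9. Its proof combines a decomposition of Forbes and Kelley (2018), from the study of bounded independence plus noise (Haramaty et al., 2018), with the level inequalities of Kahn et al. (1988), as used for one-way communication by Gavinsky et al. (2007).

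## 2. Notation

We write $\|\cdot\|$ for the Euclidean and operator norms, and $e_1$ for the first coordinate vector. Logarithms are natural and $T\ge2$. For a sequence $(y_i)$ and a finite set $I$, let $y_I=\prod_{i\in I}y_i$. Matrices and vectors are padded with zeros where their sizes require it.

Any subset of a ball of radius $R$ in a $D$-dimensional normed space contains a $\Delta$-net of itself with at most $(1+2R/\Delta)^D$ points. All our nets have at most this size. A Haar-distributed orthogonal $m\times m$ matrix $U$ satisfies

$$
\mathbb EU=0,\qquad \mathbb E[UXU^\top]=\frac{\operatorname{tr}X}{m}I. \tag{1}
$$

## 3. Tracking with Bounded Memory

Let $\mathcal K$ be a nonempty set of $d\times n$ matrices of norm at most one, and let $\Pi=\{(K,c):K\in\mathcal K,\ \|c\|\le1\}$. A policy has $p=d(n+1)$ parameters. We use a normalized form of the stability condition of Abbasi-Yadkori et al. (2014).

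**Assumption A1. (Uniform stability)** For a known $\rho\in(0,1)$, every triple $(A,B,g)$ chosen by the adversary satisfies $\|B\|\le1$, $\|g\|\le1$, and $\|A-BK\|\le\rho$ for all $K\in\mathcal K$.

We call such triples *admissible*, and put $\tau=1/(1-\rho)$.

**Definition 1.** *For an integer $S\ge1$, an $S$-bit learner has a memory $M_t\in\{0,1\}^S$, with $M_1$ fixed, and operates by*

$$
a_t=\phi_t(M_t,x_t,\omega),\qquad M_{t+1}=\psi_t(M_t,x_t,A_t,B_t,g_t,\omega).
$$

*Here $\phi_t,\psi_t$ are arbitrary measurable maps and $\omega$ is a random tape independent of the adversary. We write $R_T^*(S)$ for the infimum over such learners of the worst-case expected regret on admissible sequences.*

The learner is not charged for the clock, the random tape, the exact current state, or computation within a round.

Figure 1 shows a simple learner. It uses a fixed gain $K_0\in\mathcal K$ and a $1/T$-net $\Pi'$ of $\Pi$ in the norm $\max(\|K\|,\|c\|)$. It rounds each observation to a $1/T$-net of the admissible triples in the norm $\max(\|A\|,\|B\|,\|g\|)$.

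> **Input:** block length $W$. Set $\eta=1/(1024\tau^3)$.
>
> **for** $t=1,\dots,T$ **do**
>
> 1. If $t-1$ is a multiple of $W$, erase the memory.
> 2. For each $\pi\in\Pi'$, replay the stored triples from state zero. Let $x_t^\pi,a_t^\pi$ be the resulting state and action, and $\Lambda_t(\pi)$ the loss accumulated so far.
> 3. Set $q_t(\pi)\propto e^{-\eta\Lambda_t(\pi)}$ and $v_t=\sum_\pi q_t(\pi)(a_t^\pi+K_0x_t^\pi)$.
> 4. Play $a_t=v_t-K_0x_t$. Observe $(A_t,B_t,g_t)$ and store its rounded value.

*Figure 1. Exponentially weighted averaging with restarts.*

**Lemma 1.** *Under Assumption A1, without rounding or restarts, the algorithm in Figure 1 has regret at most $1024\tau^3\log|\Pi'|$ against $\Pi'$ over any horizon.*

The lemma gives two upper bounds. All three statements are proved in Appendix A.

**Theorem 2.** *Under Assumption A1, for $1\le W\le T$, the algorithm in Figure 1 uses $O(Wn(n+d)\log T)$ bits and has regret $O(\tau^5p\,(T/W)\log T)$. Consequently, for $1\le S\le T$,*

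$$
R_T^*(S)=O\!\left(\tau^5(n+d)^4\log^2T\cdot\frac TS\right).
$$

Taking $W=T$ gives logarithmic regret under adversarial dynamics, at the price of storing every round. In low dimension the history can be compressed.

**Theorem 3.** *Under Assumption A1, let $k=\lceil2\tau\log T\rceil$. There is a deterministic learner with regret $O(\tau^5p\log T)$ that uses*

$$
O\!\left(\binom{p+2k+2}{p}\log(\tau T)+kn(n+d)\log T\right)
$$

*bits. For fixed $\rho$ and $nd=o(\log T)$, this is $T^{o(1)}$.*

Our main result shows that, just beyond this range of dimensions, no use of memory is substantially better than storing the current block.

**Theorem 4.** *Let $\mathcal K=\{K:\|K\|\le1\}$, and fix $\rho,\delta\in(0,1)$. There is a constant $C=C(\rho,\delta)$ such that, whenever $T\ge C$ and $\min(n,d)\ge C\sqrt{\log T}$, some fixed admissible sequence $(A_t,B_t)_{t\le T}$ has the following property. For every $S$ and every $S$-bit learner, even one designed for this sequence, there are targets $g_1,\dots,g_T\in\{0,\pm e_1\}$ with*

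$$
\mathbb ER_T\ge\frac{T^{1-\delta}}S .
$$

*If instead $\min(n,d)\ge4\log T$, $\tau\ge3\log^2T$, and $T$ exceeds an absolute constant, the same statement holds with the bound $\Omega\big(T/(S\log^{26}T)\big)$.*

Theorems 2–4 together identify a threshold in the dimension.

**Corollary 5.** *Fix $\rho,u\in(0,1)$. Let $\mathcal K$ be the unit ball, $n=d=T^{o(1)}$ and $S=\lceil T^u\rceil$. As $T\to\infty$,*

$$
R_T^*(S)=\begin{cases}O(\log^2T)&\text{if }n/\sqrt{\log T}\to0,\\[2pt] T^{1-u+o(1)}&\text{if }n/\sqrt{\log T}\to\infty.\end{cases}
$$

## 4. Analysis

We hide a linear policy and bias the targets slightly toward its trajectory. The changing matrices scramble that trajectory, so that a small memory cannot accumulate evidence about the policy.

Throughout, $\mathcal K$ is the unit ball. Fix positive integers $H$, $r$ and $m\le\min(n,d)$. Let $L=H+2\le T$ and $N=\lfloor T/L\rfloor$. Episode $i\le N$ consists of rounds $t_i,\dots,iL$, where $t_i=(i-1)L+1$. Let $U_1,\dots,U_T$ be independent Haar orthogonal $m\times m$ matrices. We analyze two kinds of dynamics together, each with a gain parameter $\gamma$.

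- **Reset dynamics.** Here $A_t=0$ and $B_t=\sigma U_t$, except that $B_t=0$ when $L$ divides $t$. We take $\sigma=\rho$ and $\gamma=1$. These matrices are admissible.
- **Perturbed dynamics.** Here $A_t=A$ and $B_t=B+\sigma U_t$, assumed admissible for every value of $U_t$. We take $\gamma=1/(2\tau)$. This case is used in Section 5.

The hidden parameter is $\theta=(Z,\xi)$, where $Z$ is an independent Haar orthogonal $m\times m$ matrix and $\xi$ is an independent uniform sign. For an amplitude $b\in(0,1]$, define

$$
\pi_\theta(x)=\gamma Zx+b\xi e_1,\qquad
f_i(\theta)=\xi\,e_1^\top U_{t_i+H}\,Z\,U_{t_i+H-1}\,Z\cdots Z\,U_{t_i}e_1 .
$$

The product contains $H$ copies of $Z$. Note that $\pi_\theta\in\Pi$, $|f_i|\le1$ and $\mathbb E_\theta f_i=0$.

Fix $\epsilon\in(0,1]$. Given the matrices and $\theta$, draw independent signs $y_1,\dots,y_N$ with means $\epsilon f_i(\theta)$. Set $g_{iL}=y_ie_1$, and set all other targets to zero.

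Playing zero throughout costs exactly $N$. For fixed matrices, define the expected savings of the hidden policy and of the learner by

$$
\alpha_T=N-\mathbb E\sum_t\ell_t(x_t^{\pi_\theta},a_t^{\pi_\theta}),\qquad
\beta_T=N-\mathbb E\sum_t\ell_t(x_t,a_t).
$$

Then $\mathbb ER_T\ge\alpha_T-\beta_T$. We bound the two terms in turn.

### 4.1. Bounding $\alpha_T$

Let

$$
\kappa=\frac{\sigma^{H+1}\gamma^H}{2m},\qquad \lambda=\frac{\kappa^2}{40\tau^2L}.
$$

**Lemma 6.** *With probability at least $1-4\tau^2/(N\kappa^2)$ over the matrices, for every $\epsilon$ the choice $b=\epsilon\kappa/(20\tau^2L)$ gives $\alpha_T\ge N\epsilon^2\lambda$.*

*Proof.* In this proof, $x_t,a_t$ denote the trajectory of $\pi_\theta$. It does not depend on the targets, and stability gives $\|x_t\|\le\tau b$ and $\|a_t\|\le2\tau b$. Moreover,

$$
\xi e_1^\top a_{t_i}\ge b/2. \tag{2}
$$

For reset dynamics this holds because $x_{t_i}=0$. For perturbed dynamics it holds because $\gamma\|x_{t_i}\|\le b/2$.

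Condition on $\theta$ and on the matrices before round $t_i$. Set $w_0=\xi U_{t_i}e_1$ and $w_h=U_{t_i+h}Zw_{h-1}$ for $1\le h\le H$, so that $f_i=e_1^\top w_H$. Let $x^{(h)}$ consist of the first $m$ coordinates of $x_{t_i+h+1}$.

The only part of $x^{(h)}$ that depends on $U_{t_i+h}$ is $\sigma U_{t_i+h}a_{t_i+h}$. Using (1) and $\mathbb Ew_{h-1}=0$, we get

$$
\mathbb E[w_0x^{(0)\top}]=\frac{\sigma\xi e_1^\top a_{t_i}}mI,
$$

$$
\mathbb E[w_hx^{(h)\top}]=\frac\sigma m\mathbb E\langle Zw_{h-1},a_{t_i+h}\rangle I
=\frac{\sigma\gamma}m\mathbb E\langle w_{h-1},x^{(h-1)}\rangle I .
$$

By induction and (2), the conditional mean of $f_i\,e_1^\top x_{iL}$ is at least $b\kappa$.

Let $Y_i=\mathbb E_\theta[f_i\,e_1^\top x_{iL}]$. It is determined by the matrices of the first $i$ episodes, is at most $\tau b$ in absolute value, and has mean at least $b\kappa$ given the earlier episodes. Chebyshev's inequality for the sum of martingale differences gives

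$$
\sum_iY_i\ge Nb\kappa/2
$$

with the stated probability. This event does not depend on $b$, since the trajectory is proportional to $b$. On this event, using $T\le2NL$,

$$
\alpha_T=2\epsilon\sum_iY_i-\sum_t\mathbb E_\theta(\|x_t\|^2+\|a_t\|^2)\ge N(\epsilon b\kappa-10\tau^2Lb^2).
$$

Substituting $b$ finishes the proof. □

### 4.2. Bounding $\beta_T$

We first show that products of a few of the $f_i$ are almost orthogonal. For $j\le r$, let $G^{(j)}$ be the Gram matrix indexed by the $j$-element subsets of $\{1,\dots,N\}$, with entries $G^{(j)}_{IJ}=\mathbb E_\theta[f_If_J]$.

**Lemma 7.** *With probability at least $1-N^{2r}(H/m^2)^H$ over the matrices,*

$$
\|G^{(j)}\|\le2\qquad\text{for }1\le j\le r. \tag{3}
$$

*Proof.* Let $\theta'=(Z',\xi')$ be an independent copy of $\theta$. Applying (1) to each matrix of episode $i$ gives

$$
\mathbb E_U[f_i(\theta)f_i(\theta')]=\frac{\xi\xi'}m\left(\frac{\operatorname{tr}(ZZ'^\top)}m\right)^H. \tag{4}
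$$

The matrix $ZZ'^\top$ is again Haar distributed. The moment $\mathbb E(\operatorname{tr}Z)^{2H}$ is the trace of the projection $\mathbb EZ^{\otimes2H}$, so it equals the dimension of the space of orthogonally invariant tensors of order $2H$. By the first fundamental theorem of invariant theory (Weyl, 1939), this space is spanned by one tensor for each pairing of the $2H$ indices. Hence

$$
\mathbb E(\operatorname{tr}Z)^{2H}\le(2H-1)!!\le H^H.
$$

Distinct episodes use independent matrices. For distinct $j$-element sets $I$ and $J$, we therefore have

$$
\mathbb E_U\big(G^{(j)}_{IJ}\big)^2=\mathbb E_{\theta,\theta'}\prod_{i\in I\triangle J}\mathbb E_U[f_i(\theta)f_i(\theta')]\prod_{i\in I\cap J}\mathbb E_U[f_i(\theta)^2f_i(\theta')^2]\le\left(\frac H{m^2}\right)^H .
$$

The inequality holds because at least two factors have the form (4), and every factor is at most one in absolute value.

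There are at most $N^{2r}$ pairs $(I,J)$ over all $j\le r$. By Markov's inequality, with the stated probability the off-diagonal part of every $G^{(j)}$ has Frobenius norm at most one. The diagonal entries lie in $[0,1]$, so (3) follows. □

For the rest of this subsection, fix matrices satisfying (3). Write $\mathbb E_0$ for expectation when the $y_i$ are independent uniform signs. We use the hypercontractive inequality (O'Donnell, 2014, Theorem 9.21): a real polynomial $\varphi$ of degree at most $j$ in independent uniform signs satisfies $\|\varphi\|_q\le(q-1)^{j/2}\|\varphi\|_2$ for all $q\ge2$.

**Lemma 8.** *Let $V$ be a function of $y$ with at most $2^S$ values, and let $\mathcal I$ be a family of $j$-element sets, where $1\le j\le r$. Then*

$$
\mathbb E_\theta\sum_v\Big|\mathbb E_0\Big[\mathbf 1\{V=v\}\sum_{I\in\mathcal I}y_If_I(\theta)\Big]\Big|\le3S^{j/2}.
$$

*Proof.* Consider a value $v$ with probability $p_v>0$ under uniform signs. Put $c_{v,I}=\mathbb E_0[y_I\mid V=v]$ and $\varphi_v=\sum_{I\in\mathcal I}c_{v,I}y_I$. Hölder's inequality and hypercontractivity, with $q=S+1$, give

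$$
\|c_v\|^2=\mathbb E_0[\varphi_v\mid V=v]\le p_v^{-1/q}\|\varphi_v\|_q\le p_v^{-1/q}S^{j/2}\|c_v\|.
$$

By concavity,

$$
\sum_vp_v\|c_v\|^2\le S^j\sum_vp_v^{1-2/q}\le S^j2^{2S/q}\le4S^j.
$$

The quantity in the lemma equals $\sum_vp_v\mathbb E_\theta|\sum_Ic_{v,I}f_I|$. By Cauchy–Schwarz and (3), it is at most $(2\sum_vp_v\|c_v\|^2)^{1/2}\le3S^{j/2}$. □

Lemma 8 holds for any short summary of the labels, including one computed offline, but it controls only terms of low degree. To control the other terms we use the fact that the summary is updated sequentially. An *$S$-bit automaton* is a sequence $V_i=F_i(V_{i-1},y_i)$, with $V_0$ fixed, in which each $V_i$ takes at most $2^S$ values.

**Lemma 9.** *Suppose that $\mu=\epsilon\sqrt S\le1/2$. For an $S$-bit automaton and $k\le N$, let $P_\theta$ be the law of $V_k$ given $\theta$, and let $P_0$ be its law under uniform signs. Then*

$$
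\mathbb E_\theta\|P_\theta-P_0\|_1\le6\mu+3N\mu^r .
$$

*Proof.* Given $\theta$, the density of $(y_1,\dots,y_k)$ with respect to uniform signs is $\prod_{i\le k}(1+\epsilon y_if_i)$. Expand this product, and group the monomials of degree at least $r$ by their $r$th smallest index. With all sets contained in $\{1,\dots,k\}$, the density equals

$$
1+\sum_{j=1}^{r-1}\epsilon^j\sum_{|I|=j}y_If_I
+\epsilon^r\sum_{i\le k}\Bigg(\sum_{\substack{|I|=r\\ \max I=i}}y_If_I\Bigg)\prod_{l=i+1}^k(1+\epsilon y_lf_l).
$$

Multiplying by $\mathbf 1\{V_k=v\}$ and taking $\mathbb E_0$ writes $P_\theta$ as a sum of signed measures. The constant term gives $P_0$. By Lemma 8, the term of degree $j<r$ has expected $\ell_1$ norm at most $3\mu^j$. These bounds sum to at most $6\mu$.

Now consider the $i$th term of the last sum, and define

$$
\nu_\theta(v)=\epsilon^r\,\mathbb E_0\Bigg[\mathbf 1\{V_i=v\}\sum_{\substack{|I|=r\\ \max I=i}}y_If_I\Bigg].
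$$

The state $V_k$ depends on the first $i$ labels only through $V_i$. The remaining product is the probability density of the later labels given $\theta$. Thus this term contributes the image of $\nu_\theta$ under a Markov kernel, namely the one that runs the automaton from time $i$ to time $k$ on labels with parameter $\theta$.

For each $\theta$, this kernel cannot increase the $\ell_1$ norm. Lemma 8, applied to $V_i$, gives $\mathbb E_\theta\|\nu_\theta\|_1\le3\mu^r$. There are at most $N$ such terms. □

**Lemma 10.** *Suppose that, once the learner's auxiliary randomness is fixed, there is an $S$-bit automaton such that $x_{iL}$ is a function of $V_{i-1}$ for every $i$. If $\mu\le1/2$, then*

$$
\beta_T\le N\epsilon^2(6\mu+3N\mu^r).
$$

*Proof.* Fix the auxiliary randomness. The expected loss in round $iL$ is at least

$$
\mathbb E(e_1^\top x_{iL}-y_i)^2\ge1-\mathbb E\big(\mathbb E[y_i\mid V_{i-1}]\big)^2
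=1-\epsilon^2\,\mathbb E\big(\mathbb E[f_i\mid V_{i-1}]\big)^2.
$$

The equality uses the independence of $y_i$ and $V_{i-1}$ given $\theta$. Let $P_\theta,P_0$ be the laws of $V_{i-1}$. Since $|f_i|\le1$ and $\mathbb E_\theta f_i=0$,

$$
\mathbb E\big(\mathbb E[f_i\mid V_{i-1}]\big)^2
\le\sum_v\big|\mathbb E_\theta[f_iP_\theta(v)]\big|
=\sum_v\big|\mathbb E_\theta[f_i(P_\theta(v)-P_0(v))]\big|
\le\mathbb E_\theta\|P_\theta-P_0\|_1 .
$$

Apply Lemma 9 and sum over $i$. The losses in all other rounds are nonnegative. □

### 4.3. Putting Everything Together

Suppose the matrices satisfy the conclusions of Lemmas 6 and 7. These events depend on neither $S$ nor the learner. Choose

$$
\mu=\frac{\lambda T^{-1/r}}{18},\qquad \epsilon=\frac{\mu}{\sqrt S}.
$$

Since $\lambda\le1$, we have $6\mu+3N\mu^r\le\lambda/2$. Every learner that meets the hypothesis of Lemma 10 therefore satisfies

$$
\alpha_T-\beta_T\ge\frac{N\epsilon^2\lambda}2=\frac{N\lambda^3T^{-2/r}}{648\,S}. \tag{5}
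$$

For fixed $\rho,\sigma$ and $\delta\in(0,1)$, we select the remaining parameters as follows:

$$
\chi=\log\frac1{\sigma\gamma},\qquad
r=\left\lceil\frac{12\chi+4}\delta\right\rceil,\qquad
H=\left\lceil\frac{\log T}r\right\rceil,\qquad
He^{3r^2}\le m^2\le T^{1/4}. \tag{6}
$$

Then $\kappa=\Omega(T^{-\chi/r}/m)$, with a constant depending on the fixed parameters. The failure probability in Lemma 6 is

$$
O(m^2T^{2\chi/r-1}\log T)=O(T^{-7/12}\log T).
$$

In Lemma 7 it is at most $T^{2r}e^{-3r^2H}\le T^{-r}$. Hence, for large $T$, both events hold with probability at least $1-T^{-1/2}$. Since $(6\chi+2)/r\le\delta/2$, inequality (5) becomes

$$
\alpha_T-\beta_T=\Omega\!\left(\frac{T^{1-\delta/2}}{S\,m^6\log^4T}\right). \tag{7}
$$

*Proof of Theorem 4.* Use the reset dynamics, and fix the learner's random tape. Let $V_i=M_{iL+1}$. Each episode starts in state zero, its matrices are fixed, and its targets are zero until the last round. Thus $x_{iL}$ is determined by $V_{i-1}$, and $V_i$ is determined by $(V_{i-1},y_i)$. Lemma 10 applies.

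For the first statement, use (6) with $m=\lceil e^{3r^2/2}\sqrt H\rceil=O(\sqrt{\log T})$, and fix matrices for which both events hold. For large $T$, (7) is at least $T^{1-\delta}/S$. This bounds the expected regret under random targets, so some fixed target sequence attains it.

For the second statement, take $r=\lceil\log T\rceil$, $H=2r^2$ and $m=3r$. Carry out the construction with $1-1/H$ in place of $\rho$. The resulting matrices are admissible for the given $\rho$ when $T$ is large. We have $\kappa\ge1/(16m)$ and

$$
N^{2r}(H/m^2)^H\le(e/4.5)^{2r^2},
$$

so both failure probabilities tend to zero. Finally, $\lambda=\Omega(r^{-8})$, $N=\Omega(T/r^2)$ and $T^{-2/r}\ge e^{-2}$. Substitution in (5) gives $\Omega(T/(Sr^{26}))$. □

## 5. Randomly Perturbed Transition Matrices

The lower bound does not need carefully chosen dynamics. Random variation of any fixed positive size around a uniformly stable system is enough.

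Without resets, some limit on precision is needed, because a learner that reads the state exactly could store information in its digits. For $\nu\ge1$, we say that a learner has *precision $\nu$* if its actions have norm at most $T^\nu$ and it observes $x_t+\zeta_t$ in place of $x_t$. Here the $\zeta_t$ are independent $\mathcal N(0,T^{-2\nu}I)$ vectors.

**Theorem 11.** *Fix $\rho,\delta\in(0,1)$, $\sigma>0$ and $\nu\ge1$, and let $\mathcal K$ be the unit ball. There is a constant $C$ such that the following holds when $T\ge C$ and $C\sqrt{\log T}\le n=d\le T^{1/8}$.*

*Let $A_t=A$ and $B_t=B+\sigma U_t$, where the $U_t$ are independent Haar orthogonal matrices, and suppose that these dynamics are admissible for every value of $U_t$. With probability at least $1-T^{-1/2}$ over the dynamics, for every $1\le S\le T$ and every $S$-bit learner of precision $\nu$, some targets in $\{0,\pm e_1\}$ give*

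$$
\mathbb ER_T\ge\frac{T^{1-\delta}}{n^7S}.
$$

*The learner may depend on the entire sequence of matrices.*

*Proof.* Use the perturbed dynamics of Section 4 with $m=n$ and the parameters (6). Fix matrices satisfying Lemmas 6 and 7. Constants below may depend on $\rho,\delta,\sigma,\nu$.

We compare the true system with a finite-state surrogate. Let $\Delta=T^{-3\nu-4}$, and take a $\Delta$-net of the ball of radius $2\tau T^\nu$. Starting from $\hat x_1=0$, obtain $\hat x_{t+1}$ by rounding $A\hat x_t+B_ta_t$ to this net. The vector being rounded lies in the ball, since $0\in\mathcal K$ implies $\|A\|\le\rho$. In the surrogate, the learner observes $\hat x_t+\zeta_t$ and pays $\ell_t(\hat x_t,a_t)$.

As long as the actions in the two systems agree, $\|x_t-\hat x_t\|\le\tau\Delta$. The next two observations are then within total variation distance $\tau\Delta T^\nu$. We can thus couple the runs so that all observations and actions agree, except with probability $\tau\Delta T^{\nu+1}$.

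Every one-round loss is $O(T^{2\nu})$. When the runs agree, their one-round losses differ by $O(T^\nu\Delta)$. The expected total losses therefore differ by $O(T^{3\nu+2}\Delta)=O(T^{-2})$.

Fix the random tape and the sensor noise in the surrogate. The pair $(M_t,\hat x_t)$, taken at the starts of episodes, is an automaton with

$$
S'=S+O(n\log T)=O(Sn\log T)
$$

bits, and it meets the hypothesis of Lemma 10 for the surrogate states. Applying (7) with $S'$ gives

$$
\mathbb ER_T\ge\Omega\!\left(\frac{T^{1-\delta/2}}{Sn^7\log^5T}\right)-O(T^{-2}).
$$

Since $Sn^7\le T^{15/8}$, this exceeds the claimed bound for large $T$. □

With $K_0=0$, the algorithm in Figure 1 has bounded actions and never reads the state. Theorem 2 therefore matches Theorem 11, up to $T^\delta$ and factors polynomial in $n$ and $\log T$.

## 6. Conclusions and Future Work

For fixed dynamics, a compact summary of the past is enough to track adversarial targets with polylogarithmic regret. We have shown that no such summary exists in general for changing, uniformly stable dynamics. With $n=d$ much larger than $\sqrt{\log T}$, the optimal regret with $S\le T$ bits is $T^{1+o(1)}/S$, up to factors polynomial in the dimension. Knowing the matrices in advance does not help.

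Several questions remain. We do not know the exact exponent when $n$ is a constant multiple of $\sqrt{\log T}$, or the location of the threshold when $n$ and $d$ are very different. Our upper bounds sum over exponentially many policies, and we make no claim about their running time. It would also be interesting to prove a lower bound for learners that may reread a few rounds of an archived trajectory at each step.

## A. Proofs

Write $z_t^\pi=(x_t^\pi,a_t^\pi)$. On every admissible sequence,

$$
\|x_t^\pi\|\le\tau,\qquad \|a_t^\pi\|\le2\tau,\qquad \|z_t^\pi\|\le3\tau,\qquad \|(A_t\ \ B_t)\|\le3.
$$

On the ball of radius $3\tau$, the loss takes values in $[0,16\tau^2]$ and is $8\tau$-Lipschitz. The inputs in Figure 1 satisfy $\|v_t\|\le3\tau$.

*Proof of Lemma 1.* We follow Xu (2026), who uses the regret–variance tradeoff of van der Hoeven et al. (2022). Define

$$
\bar z_t=\mathbb E_{q_t}z_t^\pi,\qquad
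s_t^2=\mathbb E_{q_t}\|z_t^\pi-\bar z_t\|^2,\qquad
D_t(\pi)=\ell_t(z_t^\pi)-\mathbb E_{q_t}\ell_t(z_t^\pi).
$$

Then $s_t^2\le9\tau^2$, $|\eta D_t|\le1$ and $\mathbb E_{q_t}D_t^2\le64\tau^2s_t^2$. Jensen's inequality and the bound $e^u\le1+u+u^2$ for $|u|\le1$ give

$$
1\le\mathbb E_{q_t}e^{-\eta D_t}\le1+64\eta^2\tau^2s_t^2.
$$

Telescoping the logarithm of the total weight yields

$$
\sum_t\mathbb E_{q_t}\ell_t(z_t^\pi)-\min_{\pi\in\Pi'}\sum_t\ell_t(z_t^\pi)\le\frac{\log|\Pi'|}\eta+64\eta\tau^2\sum_ts_t^2. \tag{8}
$$

Since the loss is a squared distance,

$$
\ell_t(\bar z_t)=\mathbb E_{q_t}\ell_t(z_t^\pi)-s_t^2. \tag{9}
$$

It remains to compare the actual state with the average state. Let $\varepsilon_t=x_t-\mathbb E_{q_t}x_t^\pi$. Then $\varepsilon_1=0$ and

$$
\varepsilon_{t+1}=(A_t-B_tK_0)\varepsilon_t-(\mathbb E_{q_{t+1}}-\mathbb E_{q_t})x_{t+1}^\pi,
$$

where

$$
(\mathbb E_{q_{t+1}}-\mathbb E_{q_t})x_{t+1}^\pi
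=\frac{\mathbb E_{q_t}\big[(e^{-\eta D_t}-1)(A_t\ \ B_t)(z_t^\pi-\bar z_t)\big]}{\mathbb E_{q_t}e^{-\eta D_t}} .
$$

By $|e^u-1|\le2|u|$ and Cauchy–Schwarz, this vector has norm at most $48\eta\tau s_t^2$. Stability now gives

$$
\sum_t\|\varepsilon_t\|\le48\eta\tau^2\sum_ts_t^2,\qquad
\|\varepsilon_t\|\le432\eta\tau^4\le\tau .
$$

We have $(x_t,a_t)=\bar z_t+(\varepsilon_t,-K_0\varepsilon_t)$, and so

$$
\ell_t(x_t,a_t)-\ell_t(\bar z_t)\le16\tau\|\varepsilon_t\|+4\|\varepsilon_t\|^2\le20\tau\|\varepsilon_t\|.
$$

Together with (8) and (9), this bounds the regret by

$$
\frac{\log|\Pi'|}\eta+(64\eta\tau^2+960\eta\tau^3-1)\sum_ts_t^2.
$$

The coefficient of the sum is nonpositive. □

The next lemma accounts for rounding and restarts. A *run with gain $K$ and inputs $(v_t)$* is a trajectory with $a_t=v_t-Kx_t$.

**Lemma 12.** *Consider two runs of the same length, at most $T$, on admissible triples and with the same gain $K\in\mathcal K$. Suppose their initial states have norm at most $3\tau^2$ and their inputs have norm at most $3\tau$. If in each round the triples differ by at most $1/T$ and the inputs by $O(\tau/T)$, then the total losses differ by $O(\tau^5)$.*

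*Proof.* Both states remain in the ball of radius $3\tau^2$. Their distance $d_t$ satisfies $d_{t+1}\le\rho d_t+O(\tau^2/T)$, so $\sum_td_t=O(\tau^3)$. The actions differ by at most $d_t+O(\tau/T)$. On the relevant region, the loss is $O(\tau^2)$-Lipschitz in the state, action and target. □

*Proof of Theorem 2.* A rounded triple takes $O(n(n+d)\log T)$ bits, which gives the memory bound.

Fix a block. By Lemma 12, the learner's loss is within $O(\tau^5)$ of the loss of the run with gain $K_0$ that applies the same inputs to the rounded triples, starting from zero. By Lemma 1, that run has regret $O(\tau^3p\log T)$ against $\Pi'$ on the rounded triples.

Given $\pi=(K,c)\in\Pi$, choose $\pi'=(K',c')\in\Pi'$ within distance $1/T$. The trajectory of $\pi'$ is a run with gain $K$ and inputs $c'+(K-K')x_t^{\pi'}$, which are within $2\tau/T$ of $c$. By Lemma 12, its loss on the rounded block, starting from zero, is within $O(\tau^5)$ of the true loss of $\pi$ on the block. Summing over the $\lceil T/W\rceil$ blocks proves the regret bound.

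For the bound on $R_T^*(S)$, take the largest $W\le T$ that fits in $S$ bits. If not even one triple fits, play zero. The regret is then at most $T$, which is within the claimed bound. □

*Proof of Theorem 3.* We approximate the inputs $v_t$ of Figure 1 with $W=T$. All policy trajectories in this proof refer to the rounded triples.

Store the last $k$ triples. Let $\hat z_t^\pi=(\hat x_t^\pi,\hat a_t^\pi)$ result from starting $\pi$ in state zero at time $\max(1,t-k)$. Since $\rho^k\le T^{-2}$,

$$
\|\hat z_t^\pi-z_t^\pi\|\le2\tau T^{-2},\qquad
|\ell_t(\hat z_t^\pi)-\ell_t(z_t^\pi)|\le16\tau^2T^{-2}.
$$

The function $\pi\mapsto\ell_t(\hat z_t^\pi)$ is a polynomial of degree at most $2k+2$ in the $p$ policy parameters. The restrictions of such polynomials to $\Pi'$ form a space of dimension at most $D=\binom{p+2k+2}p$. Give it the maximum norm, and fix a $T^{-2}$-net of its ball of radius $17\tau^2T$. A point of the net takes $O(D\log(\tau T))$ bits.

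Start with $\hat\Lambda_1=0$. Obtain $\hat\Lambda_{t+1}$ by rounding the function $\pi\mapsto\hat\Lambda_t(\pi)+\ell_t(\hat z_t^\pi)$ to the net. By induction, this function has norm at most $17\tau^2t$, so it lies in the ball. The accumulated error satisfies

$$
\max_{\pi\in\Pi'}|\hat\Lambda_t(\pi)-\Lambda_t(\pi)|\le17\tau^2/T.
$$

The normalized weights $\hat q_t\propto e^{-\eta\hat\Lambda_t}$ are therefore within a factor $e^{1/T}$ of $q_t$. It follows that

$$
\hat v_t=\mathbb E_{\hat q_t}(\hat a_t^\pi+K_0\hat x_t^\pi)
$$

has norm at most $3\tau$ and is within $O(\tau/T)$ of $v_t$. Play $a_t=\hat v_t-K_0x_t$. Lemma 12 and Theorem 2 give regret $O(\tau^5p\log T)$, and the memory is as stated.

Finally, $\log D\le p\log\big(e(p+2k+2)/p\big)$. For fixed $\rho$ and $p=o(\log T)$, this is $o(\log T)$. □
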